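# The Statistical Cost of a Latent Treatment in Gaussian Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument can identify a latent treatment up to an affine map, and this is enough to identify its causal effect. We show that it is not enough to estimate the effect as accurately as if the treatment were observed. We take a Gaussian instrument, Gaussian first-stage noise, a treatment of dimension $d\ge2$, an $s$-Hölder causal effect, and an injective mixing into $\mathbb R^D$ with a $\beta$-Hölder inverse. Up to logarithms, every estimator has worst-case uniform error at least
$$n^{-s/(d+\max\{2s,\;2+D/\beta\})},$$
even after a well-conditioned affine alignment with the truth. We match this bound up to a logarithmic factor when the strength of the instrument is known, and without that knowledge when $s\le2$ or $D\le4\beta$. With known strength, the observed-treatment rate is attainable exactly when $D/\beta\le2(s-1)$. Also with known strength, a given encoder with polynomially small uniform error $\delta$ has a worst-case cost of order exactly $\delta^s$. Plugging it into a control function regression can cost $\delta$.

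## 1 Introduction

Instrumental variable (IV) regression estimates the effect $f_0$ of a treatment $Z$ on an outcome $Y$ despite hidden confounding. When $Z$ is observed and the instrument is independent of the confounder, control functions reduce the task to additive regression [Newey et al., 1999].

Causal representation learning extends this idea to a treatment seen only through a nonlinear mixing $X=g_0(Z)$. Saengkyongam et al. [2024] prove that a linear first stage can identify $Z$ up to an affine map. Anonymous [2025] treats Gaussian noise with a two-phase method, InfoIV, which learns an encoder contrastively and passes its output to a classical IV estimator. That paper benchmarks the method against an oracle that observes $Z$, and plots the estimate of $f_0$ after affine alignment. Its guarantees assume infinite data, so they do not say how close to the oracle any method can come.

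We answer this question for Hölder classes. The obstruction is a local form of the affine indeterminacy. The mixing can scatter a small latent ball into many pieces, each too rarely visited for the instrument to reveal its orientation. This gives a lower bound that is polynomially worse than the oracle rate whenever $D/\beta>2(s-1)$. To match it, we exchange two roles: the encoder serves as the instrument, and the instrument serves as the regressor.

## 2 Estimating Effects of Latent Treatments

### 2.1 Data Generating Process

We observe $n$ independent copies of $(A,X,Y)$ from
$$\mathcal S:\begin{cases}A\sim\mathcal N(0,I_d),\quad V\sim\mathcal N(0,S(I-S)),\quad A\perp\!\!\!\perp V\\ Z:=(I-S)A+V\\ X:=g_0(Z)\in\mathbb R^D\\ Y:=f_0(Z)+l(V)+\varepsilon,\end{cases}\tag{1}$$
where $S$ is symmetric, $g_0$ is measurable and injective, and $D\ge d\ge2$. Computing covariances gives
$$A=Z+U,\qquad Z\sim\mathcal N(0,I-S),\qquad U\sim\mathcal N(0,S),\qquad U\perp\!\!\!\perp Z.\tag{2}$$
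Thus $S=\operatorname{Cov}(A\mid Z)$ describes the strength of the instrument.

This is the Gaussian model of Anonymous [2025], with the linear indeterminacy fixed by $\mathbb E[A\mid Z]=Z$. Any model $Z=M_0A+V$ with invertible $M_0$ takes this form after a linear change of latent coordinates.

Let $B_r$ be the closed centered ball of radius $r$. The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s+1-\lceil s\rceil$ of the highest ones.

**Assumption 2.1.** Fix $s,\beta>0$ and a constant $L\ge L_0(d,D,\beta)$.

(i) The eigenvalues of $S$ lie in $[1/L,\,1-1/L]$.

(ii) $\|f_0\|_{C^s(B_2)}\le L$, $|l|\le L$, $\mathbb E[\varepsilon\mid A,V]=0$ and $\mathbb E[e^{|\varepsilon|/L}\mid A,V]\le2$.

(iii) $g_0(B_2)\subset[0,1]^D$, and some $\phi_0$ with $\|\phi_0\|_{C^\beta([0,1]^D)}\le L$ satisfies $\phi_0(g_0(z))=z$ whenever $g_0(z)\in[0,1]^D$.

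*Remark 2.2.* Anonymous [2025] uses more than $d$ instrument coordinates. For our lower bounds, append independent irrelevant ones. For our upper bounds, keep $d$ coordinates that satisfy (i) and absorb the others into a new first-stage noise $V'$. Replacing $l(V)$ by $\mathbb E[l(V)\mid V']$ and adding the difference to $\varepsilon$ preserves (ii) with constant $4L$.

Our target is $f_0$ as a function of the latent treatment, up to an additive constant. We prove upper bounds for the first of the following losses and lower bounds for the smaller second one.

**Definition 2.3 (Losses).** Let $\mathcal T$ consist of the maps $z\mapsto T(z-z_0)$ with $\|T\|,\|T^{-1}\|\le L$ and $|z_0|\le1/2$. Set
$$\ell(\hat f,f)=\inf_{c\in\mathbb R}\sup_{B_1}|\hat f-f-c|,\qquad \ell_{\rm aff}(\hat f,f)=\inf_{\tau\in\mathcal T}\ell(\hat f,f\circ\tau).$$

Throughout,
$$\kappa=\frac D\beta,\qquad \rho_n=\Big(\frac{\log n}n\Big)^{\frac1{d+2s}},\qquad\delta_n=\Big(\frac{\log n}n\Big)^{\frac1{d+2+\kappa}}.$$
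Positive constants $c,C$ depend only on the fixed parameters, and all statements are for sufficiently large $n$. The oracle rate, with $Z$ observed, is the usual regression rate $\rho_n^s$ [Stone, 1982].

### 2.2 A Lower Bound for Every Estimator

**Theorem 2.4.** *For every estimator $\hat f$, there is a model satisfying Assumption 2.1 under which, with probability at least $1/3$,*
$$\ell_{\rm aff}(\hat f,f_0)\ge c\max\{\rho_n,\ \delta_n/\log n\}^s.$$
*The model can be taken to have $S=I/2$, $l=0$ and independent $\varepsilon\sim\mathcal N(0,1)$. If $\beta=1$ and $D>d$, the bound with $\kappa$ replaced by $D-d$ holds even when $g_0$ must be a $C^\infty$ embedding.*

*Proof Sketch:* Cut $B_{\delta_n}$ into about $\delta_n^{-\kappa}$ spherical shells. The mixing rotates each shell at random and moves it to its own location. We compare an effect with about $\log n$ straight ridges to one with spiral ridges. No alignment matches the two, but on each thin shell they nearly agree up to a rotation. Outcomes therefore cannot separate them, and the instrument can do so only through moments of order $\log n$. Appendix A.1 gives the proof.

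### 2.3 Sharpness

**Theorem 2.5.** *If $S$ is known, there is an estimator such that, under every model satisfying Assumption 2.1, with probability at least $0.9$,*
$$\ell(\hat f,f_0)\le C\max\{\rho_n,\delta_n\}^s.$$
*If $S$ is unknown, the same holds with $Cn^{-2/\kappa}$ added. This term can be dropped when $s\kappa\le2(d+\max\{2s,2+\kappa\})$, in particular when $s\le2$ or $\kappa\le4$.*

For known $S$, the two theorems differ by at most a factor of order $(\log n)^s$. They show that the oracle rate is attainable if and only if $D/\beta\le2(s-1)$.

For example, take the dimensions $d=6$ and $D=10$ used by Anonymous [2025], with $\beta=1$ and $s=2$. The oracle exponent is $1/5$. The best exponent with a latent treatment is $1/9$, whether or not $S$ is known.

The next result says what can be done with an encoder obtained elsewhere, without any smoothness of the mixing.

**Theorem 2.6.** *Fix $\gamma>0$ and let $0\le\delta\le n^{-\gamma}$. Suppose $S$ is known. Replace Assumption 2.1(iii) by access to a fixed encoder $\psi$ with $|\psi(g_0(z))-z|\le\delta$ for all $z$.*

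*(a) Some estimator has $\ell(\hat f,f_0)\le C(\rho_n^s+\delta^s)$ with probability at least $0.9$ under every such model.*

*(b) For $S=I/2$, $D=d$ and $\psi=\mathrm{id}$, every estimator has $\ell_{\rm aff}(\hat f,f_0)\ge c(\rho_n^s+\delta^s)$ with probability at least $1/3$ under some such model.*

*Remark 2.7.* Plugging in the encoder can cost order $\delta$. Let $f_0(z)=z_1$, $l=0$ and $\psi=\mathrm{id}$, and define $X$ by $Z=X+\delta\sin(X_1)e_1$. Then $\mathbb E[Y\mid X,A]=X_1+\delta\sin X_1$. Even with infinite data, the additive control function regression returns $x_1+\delta\sin x_1$, up to a constant. On $B_1$ this is at distance at least $c\delta$ from every affine function.

**A note on related work:** The closest rate results concern generated or mismeasured regressors. Mammen et al. [2012] expand the plug-in estimator, whose error contains a term linear in the smoothed first-stage error. Evdokimov and Zeleneev [2024] reduce the bias from a scalar measurement error of size $\delta$ to $O(\delta^3)$ or $O(\delta^4)$. They allow more general instruments than we do, but require a smooth conditional error density. Theorem 2.6 reaches every order $s$ for arbitrary bounded encoder errors, keeps the oracle stochastic term, and proves that order optimal.

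## 3 The Encoder as an Instrument

The estimator has two phases, run on separate halves of the sample. To simplify notation, each half has size $n$.

The first phase regresses $A$ on $X$, as (2) suggests. We make no assumption on the density of $X$, so we let the encoder abstain, by returning $\bot$, where data are scarce. For a small constant $\eta$ fixed in Appendix A.2, call $\psi$ *$h$-accurate* if
$$|\psi(X)-Z|\le\eta h\ \text{ a.s. on }\{\psi(X)\ne\bot\},\qquad \mathbb P(\psi(X)=\bot,\ Z\in B_2)\le\eta h^d.\tag{3}$$

The second phase estimates $f_0$ at a point $z\in B_1$ from three ingredients.

1. **Removing the confounder.** Let $\varphi_S$ be the $\mathcal N(0,S)$ density, and let $\varrho$ be a smooth probability density supported in $B_1$. Put
$$\omega_z(a)=\det(I-S)\,\frac{\varrho(z-(I-S)a)}{\varphi_S(a-z)}.$$
2. **Evaluating polynomials at $Z$.** For a polynomial $P$, put $(\mathcal HP)(a)=\mathbb E\,P(a+iU')$ with $U'\sim\mathcal N(0,S)$. Then $\mathbb E[(\mathcal HP)(A)\mid Z]=P(Z)$, because $\mathbb Ee^{v\cdot(U+iU')}=1$ for all $v$ when $U'$ is independent of $U$ [cf. Stefanski, 1989].
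3. **Localizing.** With $\Phi(u)=(u^\alpha)_{|\alpha|<s}$, put
$$w_z(x)=h^{-d}\,\mathbf 1\{|\psi(x)-z|\le h\}\,\Phi\big((\psi(x)-z)/h\big),$$
and $w_z(x)=0$ if $\psi(x)=\bot$.

Write $P_t(u)=\sum_{|\alpha|<s}t_\alpha(u-z)^\alpha$. For a large constant $C_0$, compute
$$\hat t\in\arg\min_{\|t\|_\infty\le C_0}|\hat M(t)|,\qquad \hat M(t)=\frac1n\sum_{i=1}^nw_z(X_i)\big[\omega_z(A_i)Y_i-(\mathcal HP_t)(A_i)\big].\tag{4}$$
Set $\hat f(z)=\hat t_0$ on an $h^{\max(1,s)}$-net of $B_1$, and extend $\hat f$ by the nearest net point. If $S$ is unknown, use an estimate $\hat S$ in $\omega_z$ and $\mathcal H$.

The encoder appears only in the weights, so its error never enters the residual. The constraint on $t$ keeps the variance of that residual bounded as $h\to0$.

## 4 Discussion and Conclusion

Affine identifiability does not imply oracle accuracy, and in the range $D/\beta>2(s-1)$ no change of contrastive loss can close the gap. The second phase, however, can be improved from first order to order $s$ in the encoder error.

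We leave three questions open: the logarithmic gap, the case $d=1$, and the rate for unknown $S$ outside the range of Theorem 2.5. Our hard mixings have uniformly regular inverses but no uniform forward Lipschitz bound. We do not claim Theorem 2.4 for bi-Lipschitz mixings or for networks of fixed size.

# Appendix

## A Theory

### A.1 Lower Bound Proofs

In this section $S=I/2$, $l=0$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $(A,V)$. Thus $Z$ and $U$ are independent $\mathcal N(0,I/2)$ vectors. We use a standard scaling bound, valid for $t\le1$:
$$|\partial^\alpha F|\le C\mu t^{-|\alpha|}\text{ for all }|\alpha|\le\lceil s\rceil\quad\Longrightarrow\quad\|F\|_{C^s}\le C'\mu t^{-s}.\tag{5}$$

**Lemma A.1.** *Let $F,F'$ vanish outside $B_{1/(4L)}$, and suppose that $\ell_{\rm aff}(\hat f,F)$ and $\ell_{\rm aff}(\hat f,F')$ are both below $\mu/4$. Then $F'>0$ on the image of $\{F=\mu\}$ under an affine map that shrinks lengths by a factor of at most $L^2$.*

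*Proof.* There are $\tau,\tau'\in\mathcal T$ and $c$ with $|F\circ\tau-F'\circ\tau'-c|<\mu/2$ on $B_1$. Both compositions vanish on the unit sphere, so $|c|<\mu/2$. If $F(u)=\mu$, then $\tau^{-1}u\in B_1$, and hence $F'(\tau'\tau^{-1}u)>0$. □

**Two effects.** Let $R_t$ rotate the first two coordinates by the angle $t$, and let $\theta(z)$ be the polar angle of $(z_1,z_2)$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is invariant under all $R_t$, equals $1$ on the segment $[e_1/4,e_1/2]$, and is supported in
$$\mathcal C=\{u\in B_1:\ u_1^2+u_2^2\ge1/64\}.$$
For $0<H\le1/(4L)$, a positive integer $K$ and $\sigma\in\{0,1\}$, define
$$F_\sigma(z)=\mu\,\chi(z/H)\cos\!\big(K\theta(z)+\sigma K|z|^2/H^2\big),\qquad\mu=c(H/K)^s.$$
For small $c$, (5) gives $\|F_\sigma\|_{C^s}\le L$.

**Lemma A.2.** *If $K\ge K_0(d,L)$, no $\hat f$ has $\ell_{\rm aff}(\hat f,F_\sigma)<\mu/4$ for both values of $\sigma$.*

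*Proof.* Suppose one does. Since $F_0=\mu$ on a segment of length $H/4$, Lemma A.1 makes $F_1$ positive on a segment of length $H/(4L^2)$. After rescaling, we obtain a segment of length $1/(4L^2)$ in $\mathcal C$ on which a continuous branch of $\theta(u)+|u|^2$ has oscillation less than $\pi/K$.

This function is not constant on any segment in $\mathcal C$. Along $u(t)=p+tv$ with $|v|=1$, its derivative is
$$\frac{p_1v_2-p_2v_1}{u_1(t)^2+u_2(t)^2}+2(p\cdot v+t).$$
If the derivative vanished on an interval, the polynomial $(p\cdot v+t)(u_1(t)^2+u_2(t)^2)$ would be constant, although its degree is at least one.

The segments of length $1/(4L^2)$ in $\mathcal C$ form a compact family, on which the oscillation is continuous and positive. It therefore has a positive minimum, which gives a contradiction for large $K$. □

**Random rotations.** For $1\le j\le N$, let
$$E_j=\{z:\ (j-1)/N<|z|^2/H^2\le j/N\},$$
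and let $E_0$ be the rest of $\mathbb R^d$. Since $d\ge2$, we have $\mathbb P(Z\in E_j)\le CH^d/N$ for $j\ge1$.

Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,2\pi)$, once for the whole sample. Under hypothesis $\sigma$, take $f_0=F_\sigma$, define $J$ by $Z\in E_J$, and put
$$W=R_{\sigma|Z|^2/H^2-\xi_J}Z\quad\text{if }J\ge1,\qquad W=Z\quad\text{if }J=0.$$
Let $\mathbb P_\sigma$ be the law of $(J_i,W_i,A_i,Y_i)_{i\le n}$, averaged over $\xi$. Let $n_j=\#\{i:J_i=j\}$.

**Lemma A.3.** *For any $m>0$ with $2mH^2\le K$,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P\Big(\max_{j\ge1}n_j>m\Big)+n\Big(\frac{2emH^2}K\Big)^{K/2}+\frac{C\sqrt{nH^{d+2}}}N.$$

*Proof.* A rotation whose angle depends only on the radius preserves both the radius and the law of $Z$. So the law of $(J_i,W_i)_i$ depends on neither $\sigma$ nor $\xi$, and we condition on these variables. Observations with $J_i=0$ have the same law under both hypotheses. For $J_i=j\ge1$,
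$$A_i=R_{\xi_j-\sigma|W_i|^2/H^2}W_i+U_i,\qquad Y_i=\mu\chi(W_i/H)\cos(K\theta(W_i)+K\xi_j)+\varepsilon_i.$$

First replace $|W_i|^2/H^2$ by $j/N$ in the formula for $A_i$. Each affected mean moves by at most $H/N$, and on average at most $CnH^d$ observations are affected. The expected conditional Kullback–Leibler divergence is thus at most $CnH^{d+2}/N^2$. Pinsker's inequality gives the last term of the bound.

Next reveal every $\xi_j$ modulo $2\pi/K$, which can only increase total variation. Given this information, the outcomes have the same law under both hypotheses and are independent of the instruments. Different shells are also independent.

In shell $j$, only the first two coordinates of each $A_i$ depend on $\sigma$. Stack them into a vector in $\mathbb C^{n_j}$. This vector is $e^{it}\zeta$ plus Gaussian noise, where $\zeta$ is known and $|\zeta|^2\le n_jH^2$. The angle $t$ is uniform on a coset of the $K$-element subgroup of the circle, and only the coset depends on $\sigma$.

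Let $\nu$ be the difference of the two laws of $t$. It has total mass at most $2$ in absolute value, and it annihilates trigonometric polynomials of degree below $K$. Let $\Lambda_t$ be the likelihood ratio of mean $e^{it}\zeta$ against mean zero. Under mean zero, $\mathbb E\Lambda_t\Lambda_{t'}=\exp(2|\zeta|^2\cos(t-t'))$. By Cauchy–Schwarz, the total variation $\mathrm{TV}_j$ in this shell satisfies
$$4\,\mathrm{TV}_j^2\le\iint e^{2|\zeta|^2\cos(t-t')}\,d\nu(t)\,d\nu(t')\le4\sum_{k\ge K}\frac{(2|\zeta|^2)^k}{k!}.$$
For $0\le x\le K$ we have $\sum_{k\ge K}x^k/k!\le(x/K)^Ke^K$. Hence $\mathrm{TV}_j\le(2emH^2/K)^{K/2}$ when $n_j\le m$. Summing over the at most $n$ occupied shells finishes the proof. □

**Proof of Theorem 2.4.**

*The mixing.* Set $H=\delta_n$ and $r=H^{1/\beta}$. Choose $4r$-separated points $c_1,\dots,c_N\in[5/8,7/8]^D$ with $N\asymp H^{-\kappa}$. Let $\iota:\mathbb R^d\to\mathbb R^D$ pad with zeros, and let $c_0=(1/4,\dots,1/4)$. Define $g_0$ by
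$$X=\begin{cases}c_J+(r/H)\,\iota W,&J\ge1,\\ c_0+\iota W/16,&J=0,\ |W|\le2,\\ D\,\iota W,&|W|>2.\end{cases}$$
This map is injective, and $X\in[0,1]^D$ exactly when $Z\in B_2$.

Fix a smooth radial cutoff $b$ that equals $1$ on $B_1$ and vanishes outside $B_2$. With $u_j=(x-c_j)/r$, put
$$\phi_0(x)=16\,b(8(x-c_0))\,\iota^\top(x-c_0)+H\sum_{j=1}^Nb(u_j)\,R_{\xi_j-\sigma|\iota^\top u_j|^2}\,\iota^\top u_j.$$
The supports of the terms have disjoint interiors, and substitution gives $\phi_0\circ g_0=\mathrm{id}$ on $B_2$. By (5), $\|\phi_0\|_{C^\beta}\le C(1+Hr^{-\beta})\le L_0$. So Assumption 2.1 holds for every $\sigma$ and $\xi$.

*The term $\delta_n/\log n$.* We have $\mathbb En_j\le C_1nH^{d+\kappa}=C_1H^{-2}\log n$. Apply Lemma A.3 with
$$m=2C_1H^{-2}\log n,\qquad K=\lceil(2+4e^3C_1)\log n\rceil.$$
The first term is at most $Ne^{-m/6}$ by Chernoff's bound. The second is at most $ne^{-K}\le1/n$. The third is at most $CH^{\kappa/2}\sqrt{\log n}$. All three tend to zero.

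Since $X$ is a fixed function of $(J,W)$, the two averaged laws of the observed sample are also at total variation $o(1)$. Suppose an estimator had loss below $\mu/4$ with probability above $2/3$ in every model. By Lemma A.2, the event $\{\ell_{\rm aff}(\hat f,F_0)<\mu/4\}$ would have probability at least $2/3$ under $\mathbb P_0$ and at most $1/3$ under $\mathbb P_1$. This is impossible, and $\mu\asymp(\delta_n/\log n)^s$.

*The term $\rho_n$.* Fix any admissible mixing and reveal $Z$. Take $N'\asymp\rho_n^{-d}$ smooth bumps $G_j$ of radius $\rho_n$ and height $\mu'=c\rho_n^s$, with disjoint supports in $B_{1/(4L)}$. They are admissible by (5).

Under $f_0=0$, their likelihood ratios are uncorrelated. Each has second moment
$$(\mathbb Ee^{G_j(Z)^2})^n\le\exp(Cn\mu'^2\rho_n^d)=n^{Cc^2}.$$
For small $c$, the uniform mixture therefore has $\chi^2$-divergence at most $n^{Cc^2}/N'\to0$ from the null. By Lemma A.1 with $F'=0$, no estimate has loss below $\mu'/4$ for both a bump and zero. The same testing argument applies.

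*Smooth embeddings.* Let $\beta=1$, and define $H=\delta_n$ using $\kappa=D-d$. Choose $4H$-separated points $y_0,\dots,y_N\in[0,1]^{D-d}$ with $N\asymp H^{-\kappa}$. Choose a smooth path $y(\cdot)$ in this cube, constant near $0$, with $\mathbb P(y(|Z|)\ne y_J)\le n^{-2}$. Let $x_0=(1/2,\dots,1/2)\in\mathbb R^d$, and set
$$\vartheta(z,y)=b(z/H)\sum_{j=1}^N b\Big(\frac{y-y_j}H\Big)\Big(\xi_j-\frac{\sigma|z|^2}{H^2}\Big),\qquad g_0(z)=\Big(x_0+\tfrac14R_{-\vartheta(z,y(|z|))}z,\ y(|z|)\Big).$$
Because $\vartheta$ is radial in $z$, the smooth map $g_0$ has the smooth left inverse $\phi_0(x,y)=R_{\vartheta(w,y)}w$, where $w=4(x-x_0)$. Hence $g_0$ is an embedding.

This inverse is uniformly Lipschitz, since $|\nabla\vartheta|\le C/H$ and $\vartheta=0$ for $|w|\ge2H$. With probability at least $1-1/n$, every $X_i$ equals $(x_0+W_i/4,\,y_{J_i})$. The preceding arguments then apply unchanged. □

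**Proof of Theorem 2.6(b).** The term $\rho_n^s$ was obtained above, with $g_0=\mathrm{id}$ now admissible. For $\delta>0$, take $H=\delta/2$ and $X=W$, so that $|X-Z|\le\delta$.

Apply Lemma A.3 with $N=n^3$, $m=1$ and a constant integer $K\ge\max\{K_0,6,2/\gamma\}$. The three terms are at most $Cn^2/N$, $nH^K\le1/n$ and $C\sqrt n/N$. Lemma A.2 now gives the lower bound $\mu/4\asymp\delta^s$. □

### A.2 Causal Effect Estimation

**Proposition A.4.** *Assume 2.1(i) and (ii), and let $\rho_n\le h\le1/2$. Let $\psi$ be a fixed $h$-accurate encoder, and let $\hat S$ be a fixed symmetric matrix satisfying (i). Then, with probability $1-o(1)$ uniformly over models, the estimator (4) satisfies*
$$\ell(\hat f,f_0)\le C(h^s+\|\hat S-S\|).$$

*Proof.* **Confounding.** Let $G_z(u)=\mathbb E[\omega_z(A)Y\mid Z=u]$, computed with the true $S$. Substituting $v=u-(I-S)a$ gives
$$G_z(u)=\int\varrho(v+z-u)\,\frac{\varphi_S(a-u)}{\varphi_S(a-z)}\,[f_0(u)+l(v)]\,dv,\qquad a=(I-S)^{-1}(u-v).$$
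In particular $G_z(z)=f_0(z)+\int\varrho\,l$, and the last term does not depend on $z$.

For $u\in B_2$, the factor before the bracket vanishes unless $|v|\le4$, and its $u$-derivatives of each order are bounded. Hence $\|G_z\|_{C^s(B_2)}\le C$. Choose $C_0$ to bound the Taylor coefficients $t^*$ of $G_z$ at $z$.

**Bias.** If $w_z(X)\ne0$, then $|Z-z|\le2h$. This event has probability at most $Ch^d$, so $\mathbb E|w_z(X)|\le C$. Define
$$M(t)=\mathbb E\big[w_z(X)(G_z(Z)-P_t(Z))\big].$$
Taylor's theorem gives $|M(t^*)|\le Ch^s$.

Since $X$ is a function of $Z$, we have $\mathbb E\hat M(t)=M(t)$ when $\hat S=S$. The weight $\omega_z(a)$ is smooth in $(S,a)$ and has uniformly bounded support in $a$, while $\mathcal HP_t$ is polynomial in $(S,a)$. So in general $|\mathbb E\hat M(t)-M(t)|\le C\|\hat S-S\|$ for $\|t\|_\infty\le C_0$.

**Noise.** The map $\hat M$ is affine in $t$. Each of its finitely many coefficients is an average of independent terms bounded in absolute value by
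$$Ch^{-d}\,\mathbf 1\{|Z-z|\le2h\}\,(1+|\varepsilon|+|U|)^{\lceil s\rceil}.$$
These terms have variance at most $Ch^{-d}$.

Given $Z$, the variable $|\varepsilon|+|U|$ has exponential tails. Truncating it at a large multiple of $\log n$ costs an arbitrarily high power of $1/n$, in both probability and expectation. Also $nh^d\ge n^{2s/(2s+d)}$, and the net has polynomial size. Bernstein's inequality and a union bound thus give deviations at most $C\sqrt{\log n/(nh^d)}\le Ch^s$.

Hence, with probability $1-o(1)$, at all net points,
$$\sup_{\|t\|_\infty\le C_0}|\hat M(t)-M(t)|\le\Delta:=C(h^s+\|\hat S-S\|).$$
Since $\hat t$ minimizes $|\hat M|$, it follows that $|M(\hat t)|\le|M(t^*)|+2\Delta$.

**Inversion.** We have
$$M(t^*)-M(\hat t)=\Gamma\,\big(h^{|\alpha|}(\hat t_\alpha-t^*_\alpha)\big)_\alpha,\qquad\Gamma=\mathbb E\big[w_z(X)\,\Phi((Z-z)/h)^\top\big].$$
Compare $\Gamma$ with $\Gamma_0=\int_{B_1}\Phi(u)\Phi(u)^\top p_Z(z+hu)\,du$. The density $p_Z$ is bounded below on $B_2$, so $\Gamma_0\succeq cI$.

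By (3), the difference $\Gamma-\Gamma_0$ has three sources, each contributing $O(\eta)$:

- abstentions, which have probability at most $\eta h^d$;
- disagreement of the two indicators, which requires $\big||Z-z|-h\big|\le\eta h$;
- a change of at most $\eta$ in the argument of $\Phi$.

Fix $\eta\le1$ small enough that $\|\Gamma^{-1}\|\le C$. Then $|\hat t_0-G_z(z)|\le C\Delta$. Finally, $f_0$ is Hölder of exponent $\min(1,s)$, so extending from the net adds at most $Ch^s$. □

Theorem 2.6(a) follows by taking $h=\max\{\rho_n,\delta/\eta\}$ and $\hat S=S$.

### A.3 Latent Estimation

Let $\Psi(x)\in\mathbb R^q$ list the monomials of degree below $\beta$ on $\mathbb R^D$. On a subcube of side $r$, the map $\phi_0$ is within $Cr^\beta$ of a linear function of $\Psi$.

**Lemma A.5.** *Under Assumption 2.1, let $C_2\delta_n\le h\le1/2$ with $C_2$ large enough. From $n$ observations one can compute an encoder $\psi$ with the following property. There is an encoder $\psi^\circ$, depending only on these observations and the model, that is $h$-accurate with probability at least $0.98$ and satisfies $\mathbb P(\psi(X)\ne\psi^\circ(X))\le n^{-2}$ for a fresh $X$.*

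*Proof.* Partition $[0,1]^D$ into $N\asymp h^{-\kappa}$ cubes of side $r\asymp h^{1/\beta}$, with a small implied constant for $r$. Split the observations into $k=\lceil C_3h^{-2}\log n\rceil=o(n)$ batches of size $n'=\lfloor n/k\rfloor$.

Say that a batch *covers* $x$ if $\Psi(x)=\sum_i\lambda_i\Psi(X_i)$ with all $|\lambda_i|\le1$, using at most $q$ points of that batch from the cube containing $x$. Choose the coefficients using only $x$ and the $X_i$. If $x\in[0,1]^D$ and at least half of the batches cover $x$, let $\psi(x)$ be the average of $\sum_i\lambda_iA_i$ over those batches. Otherwise let $\psi(x)=\bot$.

**Error.** Condition on all the $X_i$. By (2), a non-abstaining $\psi(x)$ is Gaussian, with covariance at most $(2q/k)I$. Its bias for $\phi_0(x)$ is at most $C(q+1)r^\beta\le\eta h/2$. For large $C_3$, its error exceeds $\eta h$ with probability at most $n^{-2}$. Let $\psi^\circ$ agree with $\psi$, except that it also abstains wherever the error exceeds $\eta h$.

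**Abstention.** Consider one batch together with a fresh $X$. In each cube, choose among the vectors $\Psi$ of these $n'+1$ points a basis of their span with maximal volume. By Cramer's rule, every other vector from that cube is a combination of the basis with coefficients in $[-1,1]$.

So at most $qN$ of the points lie in $[0,1]^D$ without being covered by the others. By exchangeability, this happens to $X$ with probability at most $qN/(n'+1)\le qNk/n$. Markov's inequality over the batches gives
$$\mathbb P(\psi^\circ(X)=\bot,\ Z\in B_2)\le\frac{2qNk}n+n^{-2}\le Ch^d(\delta_n/h)^{d+2+\kappa}\le\frac{\eta h^d}{50}$$
for large $C_2$. This probability averages over the training data, so a second use of Markov's inequality proves the claim. □

**Lemma A.6.** *Under Assumption 2.1, there is a symmetric estimator $\hat S$ satisfying (i) such that $\|\hat S-S\|\le C(n^{-1/2}+n^{-2/\kappa})$ with probability at least $0.98$.*

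*Proof.* Let $p_0>0$ be a uniform lower bound on $\mathbb P(Z\in B_2)$. Partition $[0,1]^D$ into $N\asymp n$ equal cubes with $qN\le p_0n/4$. In each cube, form as many disjoint groups of $q+1$ observations as possible. At most $qN$ observations in $[0,1]^D$ are left over, so with probability $1-o(1)$ there are at least $cn$ groups.

In each group, choose a unit vector $\lambda$ with $\sum_i\lambda_i\Psi(X_i)=0$, and put $e=\sum_i\lambda_iA_i$. Given the $X_i$, these vectors are independent Gaussians with covariance $S$ and means of size $O(n^{-1/\kappa})$.

The average of $ee^\top$ therefore has bias $O(n^{-2/\kappa})$ and standard deviation $O(n^{-1/2})$. Apply Chebyshev's inequality, and project in Frobenius norm onto the convex set defined by (i). □

**Proof of Theorem 2.5.** Set $h=\max\{\rho_n,C_2\delta_n\}$. On the first half of the sample, compute $\psi$ by Lemma A.5 and, if $S$ is unknown, $\hat S$ by Lemma A.6. Conditionally on that half, apply Proposition A.4 to $\psi^\circ$.

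With probability at least $1-1/n$, the encoders $\psi$ and $\psi^\circ$ agree on the whole second half and so give the same estimate. The total failure probability is at most $0.04+o(1)$. The error is at most $Ch^s$ when $S$ is known, and at most $C(h^s+n^{-1/2}+n^{-2/\kappa})$ otherwise.

Finally, $n^{-1/2}\le\rho_n^s$ always, and $n^{-2/\kappa}\le h^s$ under the stated condition on $s\kappa$. □

## B Related Work

Finite-sample analyses of representation learning include Lyu and Fu [2022] and Jiang [2026] for nonlinear ICA, and Lee et al. [2026] for linear mixing. Their targets are the representation or its graph. Bo et al. [2026] carry encoder error into downstream regressions, where it enters at first order. Theorem 2.6 follows the structure-agnostic viewpoint of Balakrishnan et al. [2023]. In that framework, Jin et al. [2025] study higher-order robustness for the scalar parameter of a partially linear model.

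Several of our tools are borrowed. Radius-dependent rotations are the non-identifiability example of Hyvärinen and Pajunen [1999]. Comparing Gaussian mixtures on group orbits through their moments is familiar from multi-reference alignment [Bandeira et al., 2020]. Using a second measurement to fit a polynomial errors-in-variables model goes back to Hausman et al. [1991]. The weight $\omega_z$ is a form of marginal integration [Linton and Nielsen, 1995]. The bases in Lemma A.5 are barycentric spanners [Awerbuch and Kleinberg, 2004], and Lemma A.6 uses a difference-based variance estimator [Rice, 1984].
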